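# Linear systems with neural network nonlinearities: Exact regional exponential stability analysis and certificate size bounds via auxiliary neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems in feedback with a feed-forward neural network. Linear matrix inequalities (LMIs) based on Zames-Falb multipliers give a sufficient condition for an ellipsoid to lie in the region of attraction. We extend them by auxiliary ReLU neurons that do not act on the plant. The network may have arbitrary biases and any locally Lipschitz activation functions with one-sided derivatives at the equilibrium. The extended LMIs are feasible for some auxiliary network if and only if the equilibrium is locally exponentially stable and attracts the ellipsoid.

We also bound the size of the certificate. Consider a proof of Lyapunov and invariance inequalities, with a margin and on a bounded set, for a polynomial Lyapunov function without linear terms. The proof starts from piecewise linear bounds on the activation functions and may combine sums of squares of any degree with branch and bound. We convert it into LMIs whose dimension is polynomial in its length. On an explicit family of systems with $\nu$ states, $O(\nu^2)$ auxiliary neurons suffice, whereas the standard global sum-of-squares test needs degree at least $\nu$.

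## I. Introduction

A neural network (NN) controller usually stabilizes a plant only locally, so a safety argument has to include an estimate of the region of attraction (ROA). Integral quadratic constraints (IQCs) [3] reduce this task to LMIs. Yin, Seiler and Arcak [2] used local sector bounds and off-by-one IQCs for this purpose. Pauli, Gramlich, Berberich and Allgöwer [1, Theorem 2] added full-block and acausal Zames-Falb multipliers. These conditions are only sufficient. In this paper, we ask whether LMIs of this kind can certify every ellipsoid in the ROA, and how large they have to be.

Stronger multipliers are known. For ReLU, the positivity and complementarity constraints of [4], [5] have been extended to dynamic IQCs [7]. All quadratic constraints of the repeated ReLU are described by exponentially many copositivity conditions [6], which can be imposed on small groups of neurons [8]. Copositivity was also used to show that Zames-Falb multipliers are conservative for slope-restricted nonlinearities [9].

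Outside the IQC framework, stability is verified by sums of squares (SOS) [10]–[12] or by mixed-integer programming and branch and bound [13], [14]. Triangulation methods have converse theorems, for smooth systems or away from the equilibrium [15], [16].

The main contribution of this paper is an extension of [1, Theorem 2] with the following properties.

1. It is exact. For arbitrary biases and locally Lipschitz activation functions with one-sided derivatives at the equilibrium, it certifies every compact subset of the ROA of an exponentially stable equilibrium (Theorem 2).
2. It reproduces SOS and branch-and-bound proofs, and combinations of them, with polynomial overhead. This holds on bounded sets, up to a margin, for proofs that start from piecewise linear bounds on the activation functions (Theorems 1 and 3). The margin enters only through its logarithm.
3. It can be exponentially smaller than the standard global SOS test, on systems where the multipliers of [1] and [7] fail at every filter order (Proposition 1).

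These results concern the existence and the dimension of certificates. We do not claim that a small auxiliary network is easy to find.

Several ideas come from earlier work. Lyapunov functions that depend on neuron outputs appear in [10]. Additional ReLU neurons are used in [17] to make multi-neuron convex relaxations complete for static verification. Our notion of proof is the Positivstellensatz calculus of [18] with case distinctions. For Boolean variables, SOS proofs were simulated with extension variables in [19]. Our multiplication network combines the folding idea of [20] with the McCormick inequalities [21]. What has to be shown here is that a single quadratic certificate can verify the algebraic laws of such a network, with an error that vanishes at the equilibrium.

Section II introduces the multipliers. Section III contains the stability results, Section IV gives the example, and Section V concludes. Theorem 1 is proved in the Appendix.

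**Notation:** We write $a_+=\max\{a,0\}$ and $a_-=a_+-a$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For $Y\succ0$, we set $|x|_Y^2=x^\top Yx$ and $\mathcal E(Y)=\{x\mid |x|_Y\le1\}$. Linear and quadratic *forms* are homogeneous.

## II. NN description using IQCs and auxiliary neurons

### A. Problem formulation

After shifting the steady state to the origin and stacking the neurons as in [1], the interconnection reads
$$x_{k+1}=Ax_k+Bw_k,\qquad v_k=Cx_k+Dw_k,\qquad w_k=\phi(v_k).\tag{1}$$
Here $x_k\in\mathbb R^{n_x}$, the matrix $D$ is strictly lower triangular, and $\phi$ acts componentwise. The biases are absorbed into the functions $\phi_i$, which are locally Lipschitz with $\phi_i(0)=0$. We write $x_{k+1}=f(x_k)$ and $\mathcal{ROA}=\{x\mid f^k(x)\to0\}$.

**Problem 1.** Characterize by LMIs the matrices $Y\succ0$ with $\mathcal E(Y)\subseteq\mathcal{ROA}$.

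The following assumption is needed only for necessity. It holds for ReLU, tanh, sigmoid and GELU with any bias.

**Assumption 1.** Each $\phi_i$ has a left and a right derivative at $0$.

### B. Auxiliary neurons

An *auxiliary network* is a finite list of neurons
$$s_j=(a_j-\tau_j)_+,\qquad \tau_j\ge0,\tag{2}$$
where $a_j$ is a linear form in $x,w,s_1,\dots,s_{j-1}$. We set $\zeta=(x,w,s)$ and $\bar s_j=s_j-a_j+\tau_j$. Every ReLU network can be written this way, since $(a+\tau)_+=a+\tau+(-a-\tau)_+$. Its outputs are affine in $\zeta$, and they are linear if they vanish at the origin.

A *description* of (1) consists of an auxiliary network and the following data.

- **Features.** For a ReLU network $\sigma$ with $\sigma(0)=0$, the auxiliary network contains one copy with input $x$ and one with input $x^+=Ax+Bw$. Hence $z=(x,\sigma(x))$ and $z^+=(x^+,\sigma(x^+))$ are linear in $\zeta$.
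- **Domain.** We set $\mathcal D=\{x\mid |Q_jz|\le d_j,\ j=1,\dots,n_d\}$, with row vectors $Q_j$, $d_j>0$ and $n_d\ge1$.
- **Envelopes.** For some or all $i$, auxiliary neurons compute from $v_i$ piecewise linear functions $\pi_i^\pm$ with $\pi_i^\pm(0)=0$. They satisfy $\pi_i^-\le\phi_i\le\pi_i^+$ on an interval that contains the range of $v_i$ over $\mathcal D$. Local sector bounds are a special case.

Let $\mathcal G$ be the list of affine functions
$$1,\quad s_j,\quad \bar s_j,\quad w_i-\pi_i^-(v_i),\quad \pi_i^+(v_i)-w_i,\quad d_j\pm Q_jz.$$
For $x\in\mathcal D$, the true signal vector lies in
$$\mathcal Z=\{\zeta\mid g(\zeta)\ge0\ \ \forall g\in\mathcal G,\quad s_j\bar s_j=0\ \ \forall j\}.$$
The description is *bounded* if every $\phi_i$ has envelopes and, for some $R>0$, all functions $R\pm x_i$ are nonnegative combinations of elements of $\mathcal G$.

### C. Multipliers

Let $\mathcal M$ be the convex cone generated by the usual constraints
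$$gg'\quad(g,g'\in\mathcal G),\qquad \pm s_j\bar s_j,\tag{3}$$
together with
$$-s_j\bar s_i\quad\text{whenever }\tau_j=0\text{ and }a_j=\alpha s_i-s_l\text{ for some }\alpha>0\text{ and some }l.\tag{4}$$
The products (4) vanish on $\mathcal Z$, because $s_j>0$ forces $s_i>0$ and thus $\bar s_i=0$. Every $M\in\mathcal M$ is therefore nonnegative on $\mathcal Z$.

For a quadratic form $q$, we write $q\ge_{\mathcal M}0$ if $q-M$ is nonnegative everywhere for some $M\in\mathcal M$. This is one LMI with $O(|\mathcal G|^2)$ scalar multipliers. It remains feasible when further neurons are appended.

We also admit dynamic multipliers. Let a linear filter with state $\xi_k$, $\xi_0=0$, input $(v_k,w_k)$ and output $r_k$ be given. Let $\mathbf\Pi\ni0$ be a set of matrices $P$ for which the hard IQC $\sum_{k=0}^Tr_k^\top Pr_k\ge0$ holds along (1) whenever $x_0,\dots,x_T\in\mathcal D$. The classes of [1] and [7] are examples.

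### D. Trading off conservatism and size

To measure how many neurons a constraint requires, we use a general notion of proof.

**Definition 1 (Derivation).** A derivation is a finite list of polynomial inequalities $p\ge0$. Its variables are $\zeta$ and, if convenient, further variables that name linear forms in $\zeta$. The axioms are $g\ge0$ for $g\in\mathcal G$ and the equations defining the named variables, each read as two inequalities. The rules produce

- (D1) a nonnegative combination of earlier lines;
- (D2) the square of any polynomial, or the product of two earlier lines;
- (D3) the common conclusion of two cases. The case hypotheses are either $h\ge0$ and $-h\ge0$ for any polynomial $h$, or $-s_j\ge0$ and $-\bar s_j\ge0$.

Lines may be reused, except that a line obtained inside a case is available only there.

The *size* $S\ge2$ bounds the number of variables, lines and elements of $\mathcal G$, and the degree and number of monomials of every polynomial that occurs. The *height* $\Gamma\ge2$ bounds the absolute values of all numbers in (1), the description and the derivation, including $R$. It also bounds the reciprocals of the nonzero constant terms in $\mathcal G$.

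The equations $s_j\bar s_j=0$ follow by (D3). An equation can be multiplied by any polynomial $p$, since $4p=(p+1)^2-(p-1)^2$. Thus SOS certificates on $\mathcal Z$ are derivations. So are branch-and-bound trees that split inputs or neurons and use linear or semidefinite relaxations of these constraints.

**Theorem 1 (Multipliers from derivations).** *Let the description be bounded, let $q$ be a quadratic form in $\zeta$, and let $0<\varepsilon<1/2$.*

*(i) If $q\ge0$ has a derivation of size $S$ and height $\Gamma$, then $q+\varepsilon|x|^2\ge_{\mathcal M}0$ holds after appending at most $S^{O(1)}\log^2(\Gamma/\varepsilon)$ suitable neurons. The exponent is universal.*

*(ii) If $q\ge0$ on $\mathcal Z$, then $O(\log^2(1/\varepsilon))$ neurons suffice, with a constant that depends on $q$ and the description.*

The proof is given in Appendices A and B. For a ReLU network we may take $\pi_i^\pm=\phi_i$. Part (ii) then recovers any given quadratic constraint that is valid on $\mathcal D$, with an error that decays exponentially in the square root of the number of appended neurons.

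## III. Stability analysis

### A. Local stability analysis

Let $\eta=(z,\xi)$ and $\eta^+=(z^+,\xi^+)$, where $\xi^+$ is the next filter state. Both vectors and $r$ are linear in $(\zeta,\xi)$. With $V(\eta)=\eta^\top X\eta$, consider for $j=1,\dots,n_d$ the conditions
$$V(\eta)-V(\eta^+)-r^\top Pr-2\varepsilon|x|^2\ge_{\mathcal M}0,\tag{5a}$$
$$V(\eta^+)+\varepsilon|x|^2-(Q_jz^+/d_j)^2\ge_{\mathcal M}0,\tag{5b}$$
$$|x|_Y^2-V(z,0)\ge_{\mathcal M}0,\qquad |x|_Y^2-(Q_jz/d_j)^2\ge_{\mathcal M}0.\tag{5c}$$
For a fixed description, these are LMIs in $X=X^\top$, $Y\succ0$, $P\in\mathbf\Pi$, $\varepsilon>0$ and the multipliers. The certified set is $\mathcal S=\{x\in\mathcal D\mid V(z,0)\le1\}$.

**Theorem 2.** *Let $Y\succ0$.*

*(i) If (5) is feasible, then the origin of (1) is locally exponentially stable and $\mathcal E(Y)\subseteq\mathcal S\subseteq\mathcal{ROA}$.*

*(ii) Let Assumption 1 hold, let the origin be locally exponentially stable, and let $\mathcal E(Y)\subseteq\mathcal{ROA}$. Then, for every compact $\mathcal K\subseteq\mathcal{ROA}$, there is a description for which (5) is feasible with this $Y$ and with $\mathcal K\subseteq\mathcal S$.*

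*Proof.* (i) Let $x_0\in\mathcal S$ and suppose that $x_0,\dots,x_T\in\mathcal D$. We sum (5a) over $k\le T$, use the IQC, and add (5b) at time $T$. This gives
$$(Q_jz_{T+1}/d_j)^2+\varepsilon\sum_{k=0}^T|x_k|^2\le V(\eta_0)\le1.\tag{6}$$
Hence $x_{T+1}\in\mathcal D$. By induction, (6) holds for all $T$, so $x_k\to0$.

The continuous function $\max_j|Q_jz|/d_j$ vanishes at the origin. By (5c), it cannot equal $1$ in the interior of $\mathcal E(Y)$, which is connected. Therefore $\mathcal E(Y)\subseteq\mathcal D$, and (5c) gives $\mathcal E(Y)\subseteq\mathcal S$.

By (5c) and (6), there is $\kappa$ with $\sum_k|x_k|^2\le\kappa|x_0|^2$ on $\mathcal E(Y)$. For small $x_0$ the trajectory thus stays in $\mathcal E(Y)$, and this bound can be restarted at each time. The tails $t_k=\sum_{i\ge k}|x_i|^2$ satisfy $t_k\le\kappa(t_k-t_{k+1})$, which proves exponential stability.

(ii) We may assume $\mathcal K\supseteq\mathcal E(Y)$. We first construct a Lyapunov function of Yoshizawa type, cf. [16]. Compactness, exponential stability and the local Lipschitz property give $\kappa\ge1$ and $\lambda\in(0,1)$ with $|f^k(x)|_\infty\le\kappa\lambda^k|x|_\infty$ on $\mathcal K$. Fix $\rho\in(\lambda,1)$ and $\gamma>0$ such that $2\gamma\kappa|x|_\infty\le\min\{1,|x|_Y\}$ on $\mathcal K$, and let
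$$W_*(x)=\gamma\max_{0\le k\le T}\rho^{-k}|f^k(x)|_\infty .$$
For every $T$, we have $W_*\le\frac12\min\{1,|x|_Y\}$ on $\mathcal K$.

Choose $T_0$ such that $|x|_\infty\le2\rho^{T_0}/\gamma$ implies $x\in\mathcal E(Y)$. If $T\ge T_0$ and $W_*(x)\le2$, then $|x|_\infty\le2/\gamma$ and $f^{T_0}(x)\in\mathcal K$. Hence $|f^{T+1}(x)|_\infty\le\kappa'\lambda^{T+1}|x|_\infty$, with $\kappa'$ independent of $T$. Fixing $T\ge T_0$ with $\kappa'\lambda^{T+1}\le\rho^{T+1}$, we obtain
$$W_*(f(x))\le\rho W_*(x)\quad\text{whenever }W_*(x)\le2.$$

Next, we pass to a ReLU network. Given $\theta>0$ and a compact interval $I$, interpolation on a fine grid through $0$ yields piecewise linear $\pi_i$ with $|\phi_i(t)-\pi_i(t)|\le\theta|t|$ on $I$. Near $0$ this follows from Assumption 1, and elsewhere from uniform continuity. Let $W$ be $W_*$ with every $\phi_i$ replaced by $\pi_i$. We choose
$$\sigma=W,\qquad \mathcal D=\{|W|\le1\},\qquad \pi_i^\pm(t)=\pi_i(t)\pm\theta|t|,\qquad V=W^2,\qquad P=0.$$
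Maxima are computed by $\max\{a,b\}=b+(a-b)_+$. Then $W\pm\gamma x_i$ is a sum of elements of $\mathcal G$, so the description is bounded with $R=1/\gamma$.

Fix a ball whose interior contains the box $|x|_\infty\le R$ and its image under $f$. Take $I$ so large that its interior contains all neuron inputs during the first $T+1$ steps from this ball. Induction over neurons and time steps gives, as $\theta\to0$,
$$|W(x)-W_*(x)|=O(\theta)|x|\ \text{ on the ball},\qquad |x^+-f(x)|=O(\theta)|x|\ \text{ on }\mathcal Z.$$
Since $W_*$ is locally Lipschitz and $W\ge\gamma|x|_\infty$, a small $\theta$ ensures
$$W(x^+)\le\tfrac{1+\rho}2W(x)\ \text{ on }\mathcal Z,\qquad W\le\tfrac23\min\{1,|x|_Y\}\ \text{ on }\mathcal K.$$
In particular, $\mathcal K\subseteq\mathcal S$. Moreover, $W<|x|_Y$ on the compact set $\mathcal D\cap\{|x|_Y\ge1\}$. For small $\varepsilon$, the quadratic forms
$$W(x)^2-W(x^+)^2-3\varepsilon|x|^2,\qquad |x|_Y^2-W(x)^2-\varepsilon|x|^2$$
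are therefore nonnegative on $\mathcal Z$. Applying Theorem 1(ii) to both yields (5a) and (5c). The left side of (5b) equals $\varepsilon|x|^2$. ∎

**Remark 1.** Every certificate of [1, Theorem 2] solves (5) without auxiliary neurons. Take $z=x$, let $Q_jx$ be the inputs of the first layer, and let $Y$ be the upper left block of $X$. The strict dissipation inequality of [1] gives (5a), and its invariance condition gives (5b) and (5c).

### B. Computing regions of attraction

For a fixed description and an LMI-representable $\mathbf\Pi$, minimizing $\operatorname{trace}Y$ subject to (5) is a semidefinite program. Theorem 2 shows that this family of programs has no gap.

**Corollary 1.** *Let Assumption 1 hold and let the origin be locally exponentially stable. Then the infimum of these programs over all descriptions equals $\inf\{\operatorname{trace}Y\mid\mathcal E(Y)\subseteq\mathcal{ROA}\}$.*

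We now compare their dimension with the length of other stability proofs. Fix features $y=(x,\sigma_0(x))$ and $y^+$, treated as named variables, and envelopes for all neurons. No domain constraints are placed in $\mathcal G$. Let $0<\theta<1/2$ and $Y\succeq\theta I$.

Let $h_1,\dots,h_J$ be polynomials in $y$ that include $\pm x_i-R$ and satisfy $h_j(0)\le-\theta$. The envelopes are assumed valid on $\Omega=\{x\mid h_j(y)\le0\ \forall j\}$. Let $V_0$ be a polynomial of any degree without constant and linear terms. A typical choice is $h_1=V_0-1$.

**Theorem 3.** *Suppose that, from the additional hypotheses $h_j(y)\le0$, $j=1,\dots,J$, a derivation proves*
$$V_0(y^+)\ge0,\qquad V_0(y)-V_0(y^+)\ge\theta|x|^2,\qquad h_j(y^+)\le-\theta\ \ \forall j,\tag{7}$$
*and, under the further hypothesis $|x|_Y^2\le1+\theta$, also $h_j(y)\le-\theta$ for all $j$. Let $S$ and $\Gamma$ be its size and height, including the data $V_0$, $h_j$ and $Y$. Then (5) is feasible with this $Y$ and without a filter, for a description whose number of neurons is bounded by a universal polynomial in $S$ and $\log(\Gamma/\theta)$.*

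*Proof.* Call a derivation *short* if its size and the logarithm of its height are polynomial in $S$ and $\log(\Gamma/\theta)$. The inequalities $s_j^2\le a_j^2$ and $w_i^2\le\pi_i^-(v_i)^2+\pi_i^+(v_i)^2$ follow from (3) by adding squares. Induction over the neurons thus gives a short derivation of $|y|^2+|y^+|^2\le\Lambda|x|^2$ for some $\Lambda$. We rescale the named variables so that the box constraints imply $|y|_\infty,|y^+|_\infty\le1$.

*Monomials.* Run the multiplication network (9) of Appendix A with $c=1$, depth $N$ and $\delta=2^{-N}$. Its properties (10) and (11) follow by case distinctions on neurons. The exact product $a_kb$ obeys the same recursion (11), so $|a\odot b-ab|\le2\delta$ is derivable. By nesting, each monomial $y^\alpha$ of degree at most $S$ is derivably within $\delta'=2S\delta$ of a network output $[y^\alpha]$. For degree at least two, set
$$\sigma_\alpha=([y^\alpha]-\delta')_+-(-[y^\alpha]-\delta')_+.$$
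A case distinction shows that $|\sigma_\alpha-y^\alpha|$ is at most $2\delta'$ and at most $|y^\alpha|$. The bounds $|y|^2\pm y^\alpha\ge0$ follow from degree two by repeated multiplication with $1\pm y_i\ge0$. Hence we derive
$$(\sigma_\alpha-y^\alpha)^2\le2\delta'|y|^2,\qquad \pm y_i(\sigma_\alpha-y^\alpha)\le2\sqrt{\delta'}\,|y|^2 .$$

In each monomial $y_iy^\alpha$ of $V_0$ of degree at least three, replace $y^\alpha$ by $\sigma_\alpha$. This gives a quadratic form $\hat V$ in $y$ and the $\sigma_\alpha$. In $h_j$, replace each nonlinear monomial by $[y^\alpha]$ to obtain $\hat h_j$. For a polynomially bounded $N$, there are short derivations of
$$|\hat V-V_0|\le\tfrac\theta{16}|x|^2,\qquad |\hat h_j-h_j|\le\tfrac\theta4,\qquad \hat V\le\Lambda'|x|^2,$$
both at $y$ and at $y^+$, with some $\Lambda'\ge1$.

*Domain.* Let $\chi=\sum_j(\hat h_j+\theta/2)_+$ and $d=\theta/4$. We add $\chi$ and the $\sigma_\alpha$ to the features and take $\mathcal D=\{|\chi|\le d\}$. The axiom $\chi\le d$ gives $\hat h_j\le-\theta/4$ by linear combination. This yields first the box constraints and then $h_j(y)\le0$ for all $j$. So the description is bounded, $\mathcal D\subseteq\Omega$, and the given derivation can be used.

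By (7), $\chi$ vanishes at $x^+$. In the case $|x|_Y^2\le1+\theta$ we get $\chi=0$, and in the opposite case $(\chi/d)^2\le1\le|x|_Y^2/(1+\theta)$. Both cases give
$$|x|_Y^2-(\chi/d)^2\ge\tfrac12\theta^2|x|^2 .$$

*Certificate.* Set $\gamma=\theta^2/(4\Lambda')$, $\varepsilon=\gamma\theta/4$ and $V=(\chi/d)^2+\gamma\hat V$. The inequalities above give short derivations that every left side in (5) is at least $\varepsilon|x|^2/2$. The new thresholds are integers, equal to $\delta'$, or at least $\theta/2$, so their reciprocals respect the height bound. Theorem 1(i) with accuracy $\varepsilon/2$ completes the proof. ∎

## IV. Example

The LMIs (5) can also be much smaller than the standard SOS program. Let $\nu\ge3$ be odd. Consider $x^+=x+u$ in $\mathbb R^\nu$ with the controller
$$\mu=\min_i|x_i|,\qquad e=\Big(\mu-\Big|\sum_ix_i\Big|\Big)_+,\qquad u_i=(-x_i-e)_+-(x_i-e)_+.\tag{8}$$
With $|a|=a_++(-a)_+$ and $\min\{a,b\}=a-(a-b)_+$, this is a system (1) with $O(\nu)$ ReLU neurons.

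The global SOS test of [10], see also [12], searches for a polynomial $V$ in the state and the neuron outputs such that
$$V-V^+-|x|^2=\varsigma_0+\sum_j\varsigma_jg_j+\sum_jp_jh_j.$$
Here the $\varsigma_j$ are SOS, the $p_j$ are polynomials, and the $g_j$ are the signals $w_i$ and $w_i-v_i$ at two consecutive times. The equations $h_j=0$ express complementarity and the dynamics.

**Proposition 1.** *For the controller (8), the following hold.*

*(i) With $O(\nu^2)$ auxiliary neurons, (5) is feasible for $Y=tI$ and every $t>0$.*

*(ii) Every solution of the SOS test has a term of degree at least $\nu$.*

*(iii) The dissipation LMI of [1, Theorem 2] is infeasible at every filter order, both for the multipliers of [1] and for those of [7].*

At degree $\nu$, the dense SOS program has matrices of dimension at least $2^{(\nu-1)/2}$.

*Proof.* (i) We use exact envelopes, $Q_1=0$, $\sigma=e$, and the linear proofs of Appendix A. In $O(\nu)$ steps we get $0\preceq e\preceq|x_i|$ and then $|x_i^+|=e$. Let
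$$\Sigma_k=\sum_{i\le k}x_i^+,\qquad \Delta_k=\min_{j\in\{-k,-k+2,\dots,k\}}|\Sigma_k-je|,\qquad \Delta_0=0.$$
In each of the cases $x_k^+=\pm e$, every term of $\Delta_{k-1}$ equals a term of $\Delta_k$. This proves $\Delta_k\preceq\Delta_{k-1}$ in $O(k)$ steps. For odd $j$ we have $e-|\Sigma_\nu|\preceq|\Sigma_\nu-je|$, so $e-|\Sigma_\nu|\preceq\Delta_\nu\preceq0$. Since $\mu(x^+)\preceq e$, it follows that $e(x^+)=0$.

By Lemma 1, these identities hold in every model after appending $O(\nu^2)$ neurons. For $V=|x|^2+\nu e^2$, they give $\mathsf L(V(z)-V(z^+))=\|x\|^2$ and $\mathsf L(V(z))\le(\nu+1)\|x\|^2$. The separation argument of Appendix A yields (5) with $\varepsilon=1/4$ and $Y=(\nu+2)I$. As $Q_1=0$, this solution can be scaled by any positive factor.

(ii) By Grigoriev [23] and Laurent [24], see [25, Theorem 1.4 and Section 2.1], there is a linear functional $E$ on polynomials in $y\in\mathbb R^\nu$ of degree at most $\nu-1$ with the following properties. It satisfies $E(1)=1$ and $E(y_i)=0$, it is nonnegative on squares, and it vanishes on multiples of $y_i^2-1$ and of $\sum_iy_i$.

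At both times, substitute $y$ for $x$, $(1\pm y_i)/2$ for the neuron $(\pm x_i)_+$, $1$ for $e$, and $0$ for all other neurons. Each $h_j$ becomes a multiple of some $y_i^2-1$, possibly zero. Each $g_j$ becomes a nonnegative multiple of $1$, of $1\pm y_i$ or of $\pm\sum_iy_i$.

Suppose that all terms have degree at most $\nu-1$. A square $p^2$ that multiplies some $g_j$ then has $\deg p\le(\nu-3)/2$, so
$$E\big(p^2(1\pm y_i)\big)=\tfrac12E\big(p^2(1\pm y_i)^2\big)\ge0.$$
Thus $E$ is nonnegative on the right side of the SOS identity. On the left side it equals $-\nu$, a contradiction.

(iii) Feasibility would give $\varepsilon\sum_{k\le T}|x_k|^2+\sum_{k\le T}r_k^\top Pr_k\le V(\eta_0)$ for all trajectories of the linear part and all $T$. Every neuron input takes both signs near the origin, so all local sector and slope intervals contain $0$. The multipliers of [1] therefore admit $w=0$. Then $x_k$ is constant, which contradicts the inequality.

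For the multipliers of [7], $r_k^\top Pr_k$ is a nonnegative combination of products of the signals $w_i$ and $w_i-v_i$ at various times, plus complementarity terms. The substitution in (ii) defines a constant trajectory of the linear part. Since $|E(y_iy_j)|\le1$, we have $E(r_k^\top Pr_k)\ge0$. Nonnegative quadratic polynomials are SOS, so $E$ preserves the inequality. Hence $\varepsilon\nu(T+1)\le E(V(\eta_0))$ for all $T$, which is impossible. ∎

## V. Conclusion

We extended the local stability theorem of [1] by auxiliary ReLU neurons. Under Assumption 1, the resulting LMIs characterize the ellipsoids in the ROA of an exponentially stable equilibrium. Their dimension is at most polynomial in the length of any SOS or branch-and-bound proof of the form in Theorem 3, and it can be exponentially smaller than that of the standard SOS program.

We have not bounded the magnitude of the decision variables or carried out numerical experiments. A natural next step is to select auxiliary neurons from the dual solution of an infeasible LMI.

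## References

[1] P. Pauli, D. Gramlich, J. Berberich, and F. Allgöwer, "Linear systems with neural network nonlinearities: Improved stability analysis via acausal Zames-Falb multipliers," arXiv:2103.17106, 2021.

[2] H. Yin, P. Seiler, and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Automat. Contr.*, vol. 67, 2022.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Contr.*, vol. 42, 1997.

[4] A. Raghunathan, J. Steinhardt, and P. Liang, "Semidefinite relaxations for certifying robustness to adversarial examples," in *NeurIPS*, 2018.

[5] M. Fazlyab, M. Morari, and G. J. Pappas, "Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming," *IEEE Trans. Automat. Contr.*, vol. 67, 2022.

[6] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv:2407.06888, 2024.

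[7] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "Integral quadratic constraints for repeated ReLU," arXiv:2603.17137, 2026.

[8] E. Khalife, M. Farhood, and P.-L. Garoche, "Quadratic characterizations for reachability analysis of neural networks," arXiv:2605.20482, 2026.

[9] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[10] M. Korda, "Stability and performance verification of dynamical systems controlled by neural networks: Algorithms and complexity," arXiv:2102.02273, 2021.

[11] M. Newton and A. Papachristodoulou, "Stability of non-linear neural feedback loops using sum of squares," arXiv:2204.03913, 2022.

[12] A. Detailleur, G. Ducard, and C. Onder, "Improved sum-of-squares stability verification of neural-network-based controllers," arXiv:2507.10352, 2025.

[13] S. Chen, M. Fazlyab, M. Morari, G. J. Pappas, and V. M. Preciado, "Learning Lyapunov functions for piecewise affine systems with neural network controllers," arXiv:2008.06546, 2020.

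[14] H. Li, X. Zhong, H. Cheng, B. Hu, and H. Zhang, "Bridging control with neural network verifier alpha-beta-CROWN: A tutorial," arXiv:2605.26577, 2026.

[15] P. Giesl and S. Hafstein, "Computation of Lyapunov functions for nonlinear discrete time systems by linear programming," *J. Difference Equ. Appl.*, vol. 20, 2014.

[16] H. Li, S. Hafstein, and C. M. Kellett, "Computation of continuous and piecewise affine Lyapunov functions for discrete-time systems," *J. Difference Equ. Appl.*, vol. 21, 2015.

[17] Y. Mao, Y. Zhang, and M. Vechev, "Expressiveness of multi-neuron convex relaxations in neural network certification," arXiv:2410.06816, 2024.

[18] D. Grigoriev and N. Vorobjov, "Complexity of Null- and Positivstellensatz proofs," *Ann. Pure Appl. Logic*, vol. 113, 2001.

[19] R. Impagliazzo, S. Mouli, and T. Pitassi, "The surprising power of constant depth algebraic proofs," in *LICS*, 2020.

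[20] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[21] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I," *Math. Program.*, vol. 10, 1976.

[22] G. Stengle, "A Nullstellensatz and a Positivstellensatz in semialgebraic geometry," *Math. Ann.*, vol. 207, 1974.

[23] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack," *Comput. Complexity*, vol. 10, 2001.

[24] M. Laurent, "Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope," *Math. Oper. Res.*, vol. 28, 2003.

[25] D. Kunisky and C. Moore, "The spectrum of the Grigoriev-Laurent pseudomoments," arXiv:2203.05693, 2022.

## Appendix

### A. Derivation of Theorem 1

We work with the dual of the LMI.

**Definition 2 (Model).** A model is a linear functional $\mathsf L$ on quadratic forms in $\zeta$ that is nonnegative on squares and on all quadratic forms contained in $\mathcal M$.

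If $\mathsf L(q)>0$ for every nonzero model, then $q\ge_{\mathcal M}0$. Otherwise, separating $q$ from the convex cone generated by these squares and forms would give a nonzero model with $\mathsf L(q)\le0$.

A model defines a semi-inner product $\langle a,b\rangle=\mathsf L(ab)$ on linear forms. We identify forms whose difference has norm zero and put $\|x\|^2=\sum_i\|x_i\|^2$. We write $a\succeq0$ if $a$ equals a nonnegative combination of those elements of $\mathcal G$ that have no constant term. By (3),
$$a,b\succeq0\ \Rightarrow\ \langle a,b\rangle\ge0,\qquad\text{and hence}\qquad \pm a\preceq b\ \Rightarrow\ \|a\|\le\|b\|.$$
From now on, $a_+$ denotes a neuron with input $a$ and threshold zero, and $|a|=a_++a_-$. Then $\langle a_+,a_-\rangle=0$, so $|a|$ and $a$ have the same norm. If $a\succeq0$, then $0\le\langle a,a_-\rangle=-\|a_-\|^2$, and thus $a_+=a$.

Every neuron satisfies $s_j(a_j-s_j)=\tau_js_j-s_j\bar s_j\in\mathcal M$. Hence $\|s_j\|$ and $\|a_j-s_j\|$ are at most $\|a_j\|$. Envelopes give $\|w_i-\pi_i^-\|\le\|\pi_i^+-\pi_i^-\|$. If all $\phi_i$ have envelopes, induction therefore bounds every signal by a multiple of $\|x\|$, and nonzero models have $\|x\|>0$.

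A model of an enlarged network restricts to a model of the original one. Facts that hold in all models thus persist when neurons are appended.

A *linear proof* derives statements $\ell\succeq0$ by the following rules, of which only (R2)–(R4) count as steps.

- (R1) Take nonnegative combinations.
- (R2) Append a neuron $a_+$, and record $a_+\succeq0$ and $a_+\succeq a$.
- (R3) From $\ell\succeq0$ and $\ell\succeq a$, infer $\ell\succeq a_+$.
- (R4) Infer a statement that has been proved both under $a\succeq0$ and under $a\preceq0$.

**Lemma 1.** *Suppose that the premises of a linear proof with $K$ steps hold in every model. After appending $O(K)$ neurons, its conclusions hold in every model.*

*Proof.* Rules (R1) and (R2) are immediate. For (R3), append $\ell_+$, which equals $\ell$, and $t=(a_+-\ell_+)_+$. By (4), $\langle t,a_-\rangle\le0$. Therefore
$$\|t\|^2=\langle t,a_+-\ell\rangle=\langle t,a_-\rangle-\langle t,\ell-a\rangle\le0.$$
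So $t=0$ and $\ell-a_+=\bar t\succeq0$.

To remove (R4), consider a statement $\ell\succeq0$ made under open hypotheses $h_i\succeq0$. Replace it by $\ell+\kappa U\succeq0$, where $U=\sum_i(h_i)_-$ and $\kappa>0$ is a sufficiently large number that does not depend on the model. The hypotheses become true, since $h+h_-=h_+$. Rules (R1) and (R2) carry over, and (R3) is applied to $\ell+\kappa U$.

At the end of a case distinction, we know $\ell+\kappa U+\kappa a_\pm\succeq0$ for both signs. Thus $\ell'=\ell/\kappa+U+a_+$ satisfies $\ell'\succeq0$ and $\ell'\succeq a$. Rule (R3) gives $\ell+\kappa U\succeq0$. ∎

We use the following observation without further comment. Suppose that an implication between homogeneous linear inequalities is true over the reals once the definitions of $O(1)$ neurons with threshold zero are imposed. Then it has a linear proof with $O(1)$ steps. Indeed, we split on the signs of their inputs, obtain $a_+=a$ or $a_+=0$ from (R3), and apply Farkas' lemma in each case.

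Now let the description be bounded. The letter $\Lambda$ denotes a sufficiently large constant that depends only on the description and the named forms, with $\log\Lambda\le S^{O(1)}\log\Gamma$. The next lemma replaces the constant $1$ by a signal that vanishes at the equilibrium.

**Lemma 2.** *After appending $O(|\mathcal G|)$ neurons, there is a linear form $c$ with the following properties in every model. We have $\|c\|\le\Lambda\|x\|$. For every original $g=\tau+\ell\in\mathcal G$ with constant term $\tau$, we have $g^c:=\tau c+\ell\succeq0$. The original signals satisfy $s_j=(a_j-\tau_jc)_+$ and $\pm\zeta_i\preceq\Lambda c$.*

*Proof.* All constant terms in $\mathcal G$ are nonnegative. Let $\beta=\sum(-\ell/\tau)_+$, summed over the elements with $\tau>0$. Set $s_0=(\beta-1)_+$ and $c=\beta-s_0$. Then $\bar s_0=1-c$ and $\|c\|\le\|\beta\|\le\Lambda\|x\|$.

For $\tau>0$ we have $\tau\beta+\ell\succeq0$. Append $t=(\tau s_0-(\tau\beta+\ell)_+)_+$, whose input equals $-g^c$ in every model. By (3) and (4), the quadratic form $tg^c=tg-\tau t\bar s_0$ belongs to $\mathcal M$. Hence $\|t\|^2=-\langle t,g^c\rangle\le0$, and $g^c=\bar t\succeq0$. For $g=1$, this gives $c\succeq0$.

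Next, $-s_j\bar s_j^c=-s_j\bar s_j+\tau_js_j\bar s_0\in\mathcal M$. With $a=a_j-\tau_jc=s_j-\bar s_j^c$, we obtain
$$\|s_j-a_+\|^2=\langle s_j-a_+,\ \bar s_j^c-a_-\rangle\le0.$$
Finally, boundedness gives $\pm x_i\preceq Rc$. The remaining bounds follow inductively from (R3) and the envelopes. ∎

Call a linear form $a$ *normalized* if $\pm a\preceq c$ has been proved. Write $a\approx_\omega b$ for $\pm(a-b)\preceq\omega c$. Fix $N\ge1$ and $\delta=2^{-N}$. For normalized $a$ and $b$, define
$$\begin{aligned}a_0&=a,& a_{k+1}&=2|a_k|-c,\\ m_N(b)&=|a_N+b|-c,& m_k(b)&=\tfrac12\big(|a_k+e_k|-|a_k-e_k|\big),\end{aligned}\tag{9}$$
where $e_k=\frac12(b+m_{k+1}(b))$ and $0\le k<N$. We set $a\odot b=m_0(b)$. All $a_k$ are normalized. We claim that $O(N)$ steps prove
$$\pm(b+m_k(b))\preceq c+a_k,\qquad \pm(b-m_k(b))\preceq c-a_k,\tag{10}$$
$$m_k(b)=\pm\tfrac12\big(b+m_{k+1}(b)\big)\quad\text{in the case }\pm a_k\succeq0.\tag{11}$$

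For $k=N$, (10) follows from $|a_N+b|+|a_N-b|\preceq2c$. If (10) holds at $k+1$, then $\pm e_k\preceq|a_k|$, which gives (11). In the case $\pm a_k\succeq0$, the pair $\pm(a_k,m_k(b))$ is the midpoint of $(c,b)$ and $(a_{k+1},m_{k+1}(b))$. Both pairs satisfy (10), and (10) is invariant under negating the pair. This proves the claim. By (10), each $m_k(b)$ is normalized and $m_k(c)=a_k$.

**Lemma 3.** *Let all arguments be normalized. Statement (a) has a linear proof with $O(JN)$ steps, and (b) and (c) have linear proofs with $O(N^2)$ steps. Statement (d) holds in every model after appending $O(N^2)$ neurons.*

*(a) If $\pm\sum_{i=1}^J\lambda_ib_i\preceq h$, then $\pm\sum_i\lambda_im_k(b_i)\preceq h+2^k\delta\sum_i|\lambda_i|\,c$.*

*(b) $a\odot(a'\odot b)\approx_{6\delta}a'\odot(a\odot b)$.*

*(c) $a\odot a\succeq-\delta c$. If $a,b\succeq-\omega c$ with $\omega\ge0$, then $a\odot b\succeq-(\omega+O(\delta))c$.*

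*(d) $|\langle a\odot b,c\rangle-\langle a,b\rangle|\le O(\delta)\|c\|^2$.*

*Proof.* (a) For $k=N$, use $h\succeq0$ and normalization. The step from $k+1$ to $k$ is (11), in each of its two cases.

(b) Let $b'=a'\odot b$ and $n_k=a'\odot m_k(b)$. In the case $\pm a_k\succeq0$, apply (a), with first factor $a'$, to the linear relation (11). This gives $n_k\approx_{2\delta}\pm\frac12(b'+n_{k+1})$. The forms $m_k(b')$ satisfy the same recursion exactly. Hence $n_k\approx_{\omega_k}m_k(b')$, with $\omega_N=2$ and $\omega_k=\omega_{k+1}/2+2\delta$. Thus $\omega_0\le6\delta$. Each level takes $O(N)$ steps.

Taking $b=c$ and using (a) shows that $\odot$ is commutative up to $O(\delta)$. By (a), it is therefore approximately linear and nonexpansive in both arguments.

(c) By (a), $\pm m_1(b)\preceq|b|+2\delta c$. In the case $\pm a\succeq0$, equation (11) then gives
$$-b_--\delta c\preceq\pm\,a\odot b\preceq b_++\delta c.$$
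This proves the first claim, and the second one in the case $a\succeq0$. In the case $a\preceq0$ we have $a\approx_\omega0$, so $a\odot b\approx_{\omega+O(\delta)}0$.

(d) Let $t_k=m_k(a_k)$. In the case $\pm a_k\succeq0$ we have $a_k=\pm\frac12(c+a_{k+1})$. By (a), (11) and $m_k(c)=a_k$, both cases give
$$t_k\approx_{2^{k+1}\delta}\tfrac14(c+2a_{k+1}+t_{k+1}).$$
In a model, $\|a_k\|^2=\frac14\|c+a_{k+1}\|^2$. The numbers $E_k=\langle t_k,c\rangle-\|a_k\|^2$ therefore satisfy
$$|E_k-\tfrac14E_{k+1}|\le2^{k+1}\delta\|c\|^2,\qquad |E_N|\le2\|c\|^2 .$$
Hence $|E_0|\le5\delta\|c\|^2$, which is (d) for $b=a$. The general case follows by applying this to $(a\pm b)/2$ and using approximate bilinearity. ∎

### B. Proof of Theorem 1

(i) Apply Lemma 2, and divide all variables of the derivation by $\Lambda$ to obtain normalized forms $y_i$. For a monomial with sorted indices, define
$$[1]=c,\qquad [y_{i_1}\cdots y_{i_d}]=y_{i_1}\odot\big(\cdots\odot(y_{i_d}\odot c)\big),$$
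and extend $[\cdot]$ linearly. Then $[g]=g^c$ for affine $g$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$ in $y$.

Consider polynomials $p,p'$ with at most $S$ monomials, degree at most $S$, and $\|p\|_1,\|p'\|_1\le1$. We claim that $S^{O(1)}N^2$ steps prove
$$[p]\odot[p']\approx_{O(S^3\delta)}[pp'].\tag{12}$$
By approximate bilinearity, it suffices to treat monomials. Using Lemma 3(b), move the factor $[p]$ inward through the factors of $[p']$ until it reaches $c$, where $[p]\odot c=[p]$. Then sort the resulting nested product by exchanging neighbors. This takes $O(S^2)$ exchanges. By Lemma 3(a), the error of an exchange grows by $2\delta$ in each of the at most $2S$ outer factors. This proves (12).

Let $\Gamma'\ge2$ bound $\|p\|_1$ for all polynomials of the derivation, as well as the sum of the weights in each use of (D1). We can take $\log\Gamma'\le S^{O(1)}\log\Gamma$. We translate the $k$-th line $p\ge0$ into the statement $[p]\succeq-\omega_kc$, with nondecreasing $\omega_k$.

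- The axioms hold without error by Lemma 2.
- Rule (D1) multiplies the error by at most $\Gamma'$.
- For (D2), divide both factors by $\Gamma'$ and use (12) and Lemma 3(c). The new error is at most $\Gamma'\omega_{k-1}+O(\Gamma'^2S^3\delta)$.
- Rule (D3) becomes (R4), applied to $[h]$ or to $a_j-\tau_jc$. The case hypotheses then hold without error.

After at most $S$ lines, we have a linear proof of $[q]\succeq-(S\Gamma')^{O(S)}\delta c$ with $S^{O(1)}N^2$ steps. Append the neurons of Lemma 1, and those of Lemma 3(d) for each monomial of $q$. Taking the inner product with $c\succeq0$ gives, in every model,
$$\mathsf L(q)\ge\langle[q],c\rangle-O(\Gamma'\delta)\|c\|^2\ge-(S\Gamma')^{O(S)}\,2^{-N}\Lambda^2\|x\|^2 .$$
For a suitable $N\le S^{O(1)}\log(\Gamma/\varepsilon)$, this shows $\mathsf L(q+\varepsilon|x|^2)>0$ in every nonzero model. Hence $q+\varepsilon|x|^2\ge_{\mathcal M}0$.

(ii) We use the Positivstellensatz [22] in the following form. If a polynomial $q$ is nonnegative on $\{g_1\ge0,\dots,g_l\ge0\}$, then $t_1q=q^{2m}+t_2$ for some integer $m\ge0$, where $t_1$ and $t_2$ are sums of terms that are a square times a product of some of the $g_i$. Apply this to $\mathcal Z$, described by $\mathcal G$ and the polynomials $-s_j\bar s_j$. Then $t_1\ge0$ and $t_2\ge0$ have fixed derivations.

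Let $\varepsilon'=\varepsilon/(2\Lambda^2)$ and distinguish cases on the sign of $p=q+\varepsilon'$. In the case $-p\ge0$, we derive $-q\ge0$ and then
$$-q^{2m}=t_1(-q)+t_2\ge0.$$
We also derive $q^{2m}-\varepsilon'^{2m}\ge0$, since the left side is a polynomial in $-p$ with nonnegative coefficients. Together these give $-1\ge0$, and hence $4p=(p+1)^2-(p-1)^2\ge0$.

Thus $q+\varepsilon'\ge0$ has a derivation whose size does not depend on $\varepsilon$ and whose height is polynomial in $1/\varepsilon$. The argument of (i), with $N=O(\log(1/\varepsilon))$, yields
$$\mathsf L(q)\ge-\varepsilon'\|c\|^2-\tfrac\varepsilon4\|x\|^2\ge-\tfrac{3\varepsilon}4\|x\|^2$$
after appending $O(N^2)$ neurons. Hence $q+\varepsilon|x|^2\ge_{\mathcal M}0$. ∎
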